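# The exchange distance between conically independent generators of cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies how many exchanges of single vectors are needed to turn one conically independent generator of a cone into another of the same size, if every intermediate set must also be a conically independent generator. The question reduces to the lineality space. For generators of $\mathbb{R}^d$ with $d+1\le m<2d$ vectors, we prove that the worst case is $\Theta(d^2/(2d-m))$. It is exactly $d+2$ for minimum cardinality generators and $\frac54d^2+O(d^{3/2})$ for $m=2d-1$. For minimum cardinality generators, a polynomial-time algorithm finds a sequence at most one step longer than the shortest.

**Keywords:** conically independent; cone; positive basis; exchange property; diameter
**MSC Subject Classification:** 52A20, 52B35, 90C25

## 1 Introduction

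A generator of a cone $C$ is a set whose conic hull is $C$. It is conically independent if none of its vectors can be dropped. An exchange replaces one vector so that the result is again a conically independent generator of $C$. The new vector may be any vector of $C$. Section 2 contains the formal definitions.

The conically independent generators of $\mathbb{R}^d$, also called positive bases, have between $d+1$ and $2d$ vectors [2]. Mayer and von der Warth [1] extend this factor of two to general cones, and they compute a minimum cardinality generator by replacing many vectors at once. We ask how different generators are related when only one vector may be replaced at a time. For linear bases, the Steinitz exchange lemma says that $d$ steps suffice. For cones, the answer depends on where the size lies between $d+1$ and $2d$. Let $D(d,m)$ be the worst-case number of exchanges between conically independent generators of $\mathbb{R}^d$ of size $m$. For $d+1\le m<2d$ we prove

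$$\frac{d(d-1)}{2d-m}+m-d\;\le\;D(d,m)\;\le\;\frac32\cdot\frac{d^2}{2d-m}+O(d).$$

At the two ends we obtain $D(d,d+1)=d+2$ and $D(d,2d-1)=\frac54d^2+O(d^{3/2})$. For the sizes in between we determine the order of growth, but not the leading constant. The quadratic growth is caused by conic independence: without it, $m+1$ steps always suffice.

The closest earlier work concerns $m=d+1$ and a prescribed supply of vectors. If only the vectors of the two generators may be used and they are in general position, the bound $d+1$ is a Gale dual form of the $d$-step conjecture [4], which Santos refuted [5]. Such sequences have recently been studied as embracing exchange sequences [6, 7]. Kaibel and Kukharenko [8] showed that one additional variable gives suitably non-degenerate polytopes a linear diameter. Our argument for $m=d+1$ is a dual version of their idea that needs no general position, and we claim little novelty for it. Our main contribution is the range $m>d+1$, for which we know of no earlier bound, or even a proof that the distances are finite. A different system of moves, between rational cones, is studied in [9]. We use Shephard's description of positive bases [3], which we reprove, and the counting of transcendence degrees familiar from algebraic complexity [10].

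One interpretation comes from the setting that motivates [1]. The efficient set of a multi-objective linear program depends only on the cone generated by its objectives. An exchange sequence therefore revises the objectives one by one, preserving the efficient set, so that no objective is ever a nonnegative combination of the others.

## 2 Preliminaries

Vectors that differ by a positive factor are identified as elements of a generator. We write $X-x+y$ for $(X\setminus\{x\})\cup\{y\}$. All $O$-constants are absolute.

**Definition 1** (Generator): A finite set $X$ is a generator of a cone $C$ if $\operatorname{cone}(X)=C$. It is conically independent if no proper subset generates $C$, and minimum if no generator of $C$ is smaller. As in the output of [1, Algorithm 20], $X$ need not be a subset of a given set.

**Definition 2** (Exchange, Distance): An exchange is a step $X\to X-x+y$ between two different conically independent generators of the same cone and the same size. The distance $\operatorname{dist}(A,B)$ is the least number of exchanges leading from $A$ to $B$. We let $D(d,m)$ be its supremum over the conically independent generators of $\mathbb{R}^d$ of size $m$. Throughout,
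$$k=m-d,\qquad s=2d-m,\qquad\text{so that}\quad d=k+s.$$

**Remark 3** (Reduction to the lineality space): Let $C$ be finitely generated with lineality space $L$. A conically independent generator of $C$ consists of a conically independent generator of $L$ and one lift of each extreme ray of the pointed cone $C/L$, and every such choice is one (cf. [1, Lemmas 11–13]). An exchange therefore acts within $L$ or changes one lift. So the distance between two generators is the distance between their parts in $L$, plus the number of lifts in which they differ.

**Definition 4** (Dependency, Class, Simplex): A dependency of $X$ is a vector $\lambda\in\mathbb{R}^X$ with $\sum_x\lambda_xx=0$. Let $K_+(X)$ be the cone of nonnegative dependencies. The class of a facet $F$ of $K_+(X)$ is the set of $x\in X$ with $\lambda_x=0$ for all $\lambda\in F$.

For a nonempty linearly independent set $E$ put $\sigma(E)=-\sum_{e\in E}e$. We call $E\cup\{\sigma(E)\}$ a simplex. Simplices of size two and three are called pairs and triangles.

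Recall that $X$ generates its linear span if and only if it has a strictly positive dependency. In that case every $X-x$ has the same span as $X$. The minimum generators of nonzero linear spaces are exactly the simplices.

Part 1) of the next lemma is Shephard's criterion [3]. The lemma holds equally for indexed families, so we never need to check that an inserted vector is new.

**Lemma 5**: Let $X$ span $\mathbb{R}^d$ and let $|X|=d+k$.
1) If $X$ is a generator, then $K_+(X)$ has dimension $k$ and at least $k$ facets, whose classes are pairwise disjoint. Moreover, $X$ is conically independent if and only if every class has at least two elements.
2) Suppose $X$ has $k$ nonnegative dependencies whose supports cover $X$, and each support contains two vectors that lie in no other. Then $X$ is a conically independent generator.

*Proof*:
1) The dependencies form a $k$-dimensional space that contains a strictly positive vector. Hence $K_+(X)$ is pointed of dimension $k$ and has at least $k$ facets. If $x$ is in the class of $F$, the dependencies that vanish at $x$ form exactly $\operatorname{span}(F)$. So the classes are disjoint. Now $X-x$ is a generator if and only if some $\lambda\in K_+(X)$ vanishes at $x$ and nowhere else. This happens if and only if $\{x\}$ is a class.
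2) The given dependencies $\mu^1,\dots,\mu^k$ form a basis of all dependencies, and their sum is strictly positive. A combination $\sum t_i\mu^i$ is nonnegative exactly when all $t_i\ge0$. The class of the facet $t_i=0$ contains the two vectors that only $\mu^i$ uses. Apply 1). □

## 3 Exchanges between conically independent generators

We first treat minimum generators, where one auxiliary vector is enough. We then reduce the general case to direct sums of simplices, on which exchanges can simulate Gaussian elimination.

**Theorem 6**: Any two minimum generators $A,B$ of $\mathbb{R}^d$ satisfy $\operatorname{dist}(A,B)\le|A\setminus B|+1$. For $d\ge2$ we have $D(d,d+1)=d+2$.

*Proof*: Let $A\ne B$, and order $B=\{b_1,\dots,b_{d+1}\}$ with the vectors of $A\cap B$ first. Put $p=\sum_{i=1}^d\varepsilon^ib_i$. For a basis $E$ write $p=\sum_{e\in E}p_e(\varepsilon)e$. The polynomials $p_e$ are linearly independent, because $b_1,\dots,b_d$ is a basis. Call $E$ *good* if all $p_e$ are positive for small $\varepsilon>0$. Then $E\cup\{-p\}$ is a minimum generator for small $\varepsilon$.

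The cones over the $d$-subsets of $A$ cover $\mathbb{R}^d$, so one such subset $E_0$ is good. Suppose $E_{j-1}$ is good and contains $b_1,\dots,b_{j-1}$. Write $b_j=\sum_{e\in E_{j-1}}\beta_ee$. Then
$$p_{b_i}=\varepsilon^i+O(\varepsilon^j)\ \text{ for }i<j,\qquad p_e=\beta_e\varepsilon^j+O(\varepsilon^{j+1})\ \text{ for all other }e.$$
For these other $e$ we thus have $\beta_e\ge0$, and at least one of them has $\beta_e>0$. Among all $e\in E_{j-1}$ with $\beta_e>0$, let $e^*$ minimize $p_e/\beta_e$ for small $\varepsilon$. It is unique by linear independence, and it is none of $b_1,\dots,b_{j-1}$. In the basis $E_j=E_{j-1}-e^*+b_j$, the coordinates of $p$ are $\theta=p_{e^*}/\beta_{e^*}$ and $p_e-\beta_e\theta$ for $e\ne e^*$. So $E_j$ is good.

For $j\le|A\cap B|$ we get $E_j=E_0$ by induction. Indeed $b_j\in E_0$, since otherwise all $\beta_e$ would be negative. For small $\varepsilon$, the sequence
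$$A,\quad E_0\cup\{-p\},\quad\dots,\quad E_d\cup\{-p\},\quad B$$
therefore has at most $d+2-|A\cap B|=|A\setminus B|+1$ exchanges.

For the lower bound let $d\ge2$ and $B=-A$. Then $A\cap B=\emptyset$, so a sequence of $d+1$ exchanges would begin by inserting some $-a$ with $a\in A$. It must remove $a$, since a minimum generator contains no pair. But $-a\in\operatorname{cone}(A-a)$, so the result is not a generator. □

**Remark 7**: If the intermediate families only have to generate $\mathbb{R}^d$, any two generators $A,B$ of size $m$ are at most $m+1$ steps apart. Take a basis $b_1,\dots,b_d$ in $B$ and a good basis $E_0\subseteq A$. Replace a vector of $A\setminus E_0$ by $-p$ and pass to $E_d$ as above. Then replace the other $m-d-1$ vectors, and finally $-p$.

**Definition 8** (Split generator): Let $E$ be a basis of $\mathbb{R}^d$ and $\mathcal P$ a partition of $E$ into $k$ nonempty blocks. The set
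$$X(E,\mathcal P)=E\cup\{\sigma(P):P\in\mathcal P\}$$
is called a split generator. It is conically independent, and $\sum_{P\in\mathcal P}(|P|-1)=s$.

**Lemma 9**: Every conically independent generator $X$ of $\mathbb{R}^d$ of size $d+k$ can be made split by at most $k-1$ exchanges.

*Proof*: The case $k=1$ is trivial. For $k\ge2$ let $T$ be the class of a facet $F$, and put $Y=X\setminus T$. A relative interior point of $F$ is strictly positive on $Y$, so $Y$ is a conically independent generator of its span $V$. The dependencies of $Y$ form $\operatorname{span}(F)$, which has dimension $k-1$. Hence $\dim V=d-(|T|-1)$.

Pick $x\in T$. Since $X-x$ spans $\mathbb{R}^d$, the set $T-x$ is a basis of a complement of $V$. Exchange $x$ for $\sigma(T-x)$. The result consists of $Y$ and a simplex in that complement, so it is a conically independent generator. Apply induction to $Y$ within $V$. □

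We collect three ways to modify a split generator.

**Lemma 10**: Let $s\ge1$ and start from $X(E,\mathcal P)$.
1) $\mathcal P$ can be replaced by any partition of $E$ into $k$ blocks with at most $6s$ exchanges.
2) A block $P$ can be replaced by any basis of its span with at most $|P|+2$ exchanges.
3) Let $\{e\}$ be a block, and let $w$ lie in the span of the blocks of size at least two. Then $e$ can be replaced by $e+w$ with at most three exchanges.

*Proof*:
1) Let $P\ne P'$ be blocks and $\emptyset\ne R\subsetneq P$. We can transfer $R$ to $P'$ by exchanging first $\sigma(P')$ for $\sigma(P'\cup R)$, and then $\sigma(P)$ for $\sigma(P\setminus R)$. Lemma 5.2) applies to the intermediate set, since each of its $k$ simplices keeps its $\sigma$-vector and one vector of $E$ to itself.

   At most $s-1$ transfers lead to a partition with one block $Q$ of size $s+1$ and singletons otherwise. Transferring $Q-e$ to a singleton $\{e'\}$ changes the large block to $Q-e+e'$. So any two such partitions are at most $s+1$ transfers apart. In total we need fewer than $3s$ transfers.
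2) Apply Theorem 6 within the span of $P$.
3) For each block $P$ with $|P|\ge2$, write the component of $w$ in $\operatorname{span}(P)$ as a combination of the simplex $P\cup\{\sigma(P)\}$. Its vectors sum to zero, so we may subtract the second smallest coefficient from all coefficients. Afterwards at least two coefficients are $\le0$ and at least two are $\ge0$.

   Hence $w=u-u'$, where each of $u,u'$ is a nonnegative combination of the generator that avoids $\pm e$ and omits at least two vectors of every simplex. Perform the exchanges
   $$-e\ \to\ -e-u,\qquad e\ \to\ e+w,\qquad -e-u\ \to\ -e-w.$$
   In the two intermediate sets, the dependency of the pair $\pm e$ is replaced by $e+(-e-u)+u=0$ and by $(e+w)+(-e-u)+u'=0$, respectively. Lemma 5.2) applies to both. □

**Lemma 11**: Let $s\ge1$. In $X(E,\mathcal P)$, any $n$ vectors of $E$ can be replaced by any basis of their span, with any final partition, using $O(s+n^2/s)$ exchanges.

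*Proof*: Divide the $n$ vectors into $t\le2n/s+1$ groups of size at most $\lceil s/2\rceil$. Two groups fit into a block of size $s+1$. By Lemma 10.1) and 10.2), any invertible column operation on at most two groups costs $O(s)$ exchanges.

Write the vectors in coordinates of the target basis, as a $t\times t$ block matrix. For $i=1,\dots,t$ and $j>i$, an operation on groups $i,j$ clears block $(i,j)$, since the rank of block row $i$ is at most the size of group $i$. Then normalize the diagonal blocks and clear the blocks below them. This takes $t^2$ operations. □

This already gives the right order of growth. The constant improves when we use many small blocks, since $s$ blocks of size two span $2s$ dimensions.

**Theorem 12**: For $1\le s\le d-1$ we have $D(d,2d-s)\le\frac{3d^2}{2s}+O(d)$.

*Proof*: By Lemma 9 it suffices to connect two split generators, with bases $E$ and $E^*$. If $d\le2s$, use Lemma 11. Otherwise divide $E^*$ into $t=\lceil d/(2s)\rceil$ groups $E_1^*,\dots,E_t^*$, all but possibly the last of size $2s$.

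We work in $t$ rounds. Before round $i$, the current basis contains disjoint sets $Q_1,\dots,Q_{i-1}$ with $|Q_l|=|E_l^*|$, and all vectors outside $Q_l$ have zero $E_l^*$-coordinates. The remaining vectors thus form a basis of the span of $E_i^*,\dots,E_t^*$. Choose $Q_i$ among them so that its $E_i^*$-coordinates form an invertible matrix.

By Lemma 10.1), make $Q_i$ a union of $s$ blocks of size two and all other vectors singletons. By Lemma 10.3), clear the $E_i^*$-coordinates of each singleton by adding a vector of $\operatorname{span}(Q_i)$. This preserves the earlier zeros. In the last round, fill up $Q_t$ to $2s$ vectors with vectors of $Q_{t-1}$, and leave those unchanged.

Now $Q_i$ and $E_i^*$ have the same span for $i\le t-2$, and so do $Q_{t-1}\cup Q_t$ and $E_{t-1}^*\cup E_t^*$. Lemma 11 finishes each of these parts with $O(s)$ exchanges. The total is at most $t(3d+O(s))$. □

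For the lower bound we count parameters. A subspace is *defined over* a field $\mathbb F\subseteq\mathbb R$ if it has a basis in $\mathbb F^d$. This property passes to sums and intersections. If an $n$-dimensional space is defined over $\mathbb F$, then any $q$-dimensional subspace of it becomes defined after adjoining $q(n-q)$ numbers, the free entries of an echelon form.

**Lemma 13**: Let $X$ be a conically independent generator of $\mathbb{R}^d$ of size $2d-s$, and let $z\in X$. If the lines through the vectors of $X-z$ are defined over $\mathbb F$, then $z$ lies in an $(s+1)$-dimensional space defined over $\mathbb F$.

*Proof*: By Lemma 5.1) there are facets $F_1,\dots,F_{k-1}$ whose classes avoid $z$. Choose $x_i\ne x_i'$ in the class of $F_i$, and put $H_i=\operatorname{span}(X\setminus\{x_i,x_i'\})$. The dependencies of $X\setminus\{x_i,x_i'\}$ form $\operatorname{span}(F_i)$, so $\dim H_i=(m-2)-(k-1)=d-1$.

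Some dependency in $F_i$ involves $z$. Hence $H_i$ is spanned without $z$ and is defined over $\mathbb F$. We have $x_i\notin H_i$, since $X-x_i'$ spans $\mathbb{R}^d$, while $x_i\in H_j$ for $j\ne i$. So $\bigcap_iH_i$ has dimension $d-(k-1)=s+1$, and it contains $z$. □

**Theorem 14**: For $1\le s\le d-1$ we have $D(d,2d-s)\ge d(d-1)/s+k$. For $d\ge2$ we have $D(d,2d)=\infty$.

*Proof*: Let $A$ be any conically independent generator of size $2d-s$, and let $\mathbb F$ be the field generated by its coordinates. Choose vectors $u_1,\dots,u_s,x_1,\dots,x_k$ with first coordinate $1$, and numbers $c_{ij}>0$ for $i\le k$, $j\le s$. Do this so that the other $d(d-1)$ coordinates and the $sk$ numbers $c_{ij}$ are algebraically independent over $\mathbb F$. Let $B$ consist of these $d$ vectors and the vectors $-x_i-\sum_jc_{ij}u_j$. It is a conically independent generator by Lemma 5.2).

Suppose $N$ exchanges lead from $A$ to $B$. By Lemma 13, the lines through the vectors of $B$ are defined over a field obtained from $\mathbb F$ by adjoining $sN$ numbers. This field contains all the chosen numbers, so $sN\ge d(d-1)+sk$. For $s=0$ this is impossible. □

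**Remark 15**: The bound does not depend on irrational input. For rational $A$, the parameters for which $B$ cannot be reached in $N$ steps form a semialgebraic set defined over $\mathbb Q$. If this set contains a point with algebraically independent coordinates, it contains a neighbourhood of that point, and hence a rational point.

## 4 Generators of size $2d-1$

In this section $s=1$ and $d\ge3$. The bounds so far have leading terms $d^2$ and $\frac32d^2$, and neither is sharp. It turns out that one exchange in five introduces no new parameter.

**Lemma 16**: After scaling, every conically independent generator $X$ of size $2d-1$ consists of vectors $u$ and $x_i,x_i'$ for $1\le i\le d-1$, with
$$x_i+x_i'+c_iu=0,\qquad c_i\ge0\text{ not all zero}.$$
These relations are the extreme rays of $K_+(X)$ and form a basis of all dependencies.

*Proof*: Since $|X|=2k+1$, Lemma 5.1) leaves room for exactly $k$ facets. So $K_+(X)$ is simplicial. Choose $x_i,x_i'$ in the $i$-th class and let $u$ be the remaining vector. The extreme ray opposite the $i$-th facet is positive on the $i$-th class and zero on the other classes. Finally, $u$ occurs in some nonnegative dependency. □

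Thus $X$ contains exactly $d-1$ simplices: some pairs, and $h(X)\ge1$ triangles that share $u$. Let $Z(X)$ be the span of the triangles, which has dimension $h(X)+1$. If $h(X)\ge2$, then $u$ is unique. We then call $u$ the *spine*, and the $d-1$ spaces $\operatorname{span}(u,x_i)$ the *planes* of $X$.

**Lemma 17**: An exchange $X\to X'=X-x+z$ changes exactly one simplex and is of one of the following types.
1) A triangle is replaced by a triangle, and $Z(X')=Z(X)$.
2) (Opening) The pair $\pm x$ is replaced by a triangle, and $Z(X')=Z(X)+\mathbb Rx$.
3) (Closing) The reverse of an opening. In particular, $-z\in X$.

If $h(X)\ge3$ or $h(X')\ge3$, the spine and the planes do not change.

*Proof*: The simplices of $X$ that avoid $x$ are the simplices of $X'$ that avoid $z$. So $x$ and $z$ lie in equally many simplices.

Suppose this number is at least two, so that $x$ and $z$ are the spines. After scaling, two triangles of $X'$ give $y_1+y_1'=-z=y_2+y_2'$, and hence a dependency of $X$. Every dependency of $X$ has equal coefficients at $x_i$ and $x_i'$. Therefore $y_1+y_1'$ is a positive multiple of some $x_i+x_i'=-c_ix$. This gives $z=x$, a contradiction.

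So one simplex $T$ is replaced by one simplex $T'$. If both are triangles, the pairs are unchanged and $z\in Z(X)$, which gives 1). If $T=\{x,-x\}$, then $-x\in T'$, and $T'$ is a triangle since $z\ne x$. Its third vector is the spine of $X'$ and lies in a triangle of $X$. This gives 2), and 3) is symmetric.

Under the last hypothesis, $X$ and $X'$ share two triangles and hence the spine $u$. The vector of $T$ other than $x$ and $u$ also lies in $T'$, so the plane is unchanged. □

**Theorem 18**: $D(d,2d-1)\ge\frac54(d+1)(d-2)$.

*Proof*: If $h(X)\le2$, we call $Z(X)$ and the lines spanned by the pairs the *data* of $X$. Let $A$ be a rational split generator. Let $B$ be a split generator with one block $\{(1,0,*,\dots,*),(0,1,*,\dots,*)\}$ and $d-2$ singletons $(1,*,\dots,*)$, where all starred entries are algebraically independent over $\mathbb Q$. Any field over which the data of $B$ are defined contains these entries. Their number is
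$$\tau=2(d-2)+(d-2)(d-1)=(d+1)(d-2).$$

Take a sequence of $N$ exchanges from $A$ to $B$, of which $\rho$ are closings. A closing creates no new line, so Lemma 13 gives $N-\rho\ge\tau$. It remains to prove $4\rho\ge\tau$.

Let $X$ and $Y$ be members of the sequence with $h\le2$ such that all members between them have $h\ge3$. Let $j$ be the number of closings from $X$ to $Y$. We claim that if the data of $X$ are defined over a field, then those of $Y$ are defined after adjoining $4j$ numbers. Summing over the sequence then gives $4\rho\ge\tau$.

Suppose $X$ and $Y$ are consecutive. For $j=0$ the claim follows from Lemma 17. For $j=1$, the new data are a line and a two-dimensional space inside the three-dimensional space $Z(X)$. These need $2+2$ numbers.

Otherwise $h(X)=h(Y)=2$ and $j\ge1$, and the spine and planes are constant from $X$ to $Y$. There are three cases.

- $j\ge2$. Four numbers define the two planes inside $Z(X)$. These determine the line of the spine, hence all planes and $Z(Y)$. There are at most $j$ new lines. Each lies in a plane and needs one number. In total we need $4+j\le4j$.
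- $j=1$, and the closing is in the plane of the opened pair $\pm y$. Then $Z(Y)=Z(X)$, and the new line lies in $Z(X)+\mathbb Ry$. It needs three numbers.
- $j=1$, and the closing is in another plane. Then the new line lies in $Z(X)$, and $Z(Y)=\Pi+\mathbb Ry$ for a plane $\Pi\subseteq Z(X)$. These need four numbers. □

For the matching upper bound, we first reach some open set of bases efficiently, and then extend this to all bases.

**Definition 19** (Cost): For $n\ge2$ and $M\in GL_n(\mathbb R)$, let $X(M)$ be the split generator of $\mathbb R^n$ whose basis is the columns of $M$, with the first two columns as one block and singletons otherwise. Put $c(M)=\operatorname{dist}(X(I),X(M))$.

**Remark 20**: Linear maps preserve distances, so $c(MM')\le c(M)+c(M')$ and $c(M^{-1})=c(M)$. Theorem 12 gives $c(M)=O(n^2)$. By Lemma 10, a matrix that acts as $G$ on some of the coordinates and fixes the others costs at most $c(G)+12$. Elementary, diagonal and permutation matrices cost $O(1)$.

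**Lemma 21**: There is a nonempty open set $\Omega\subseteq GL_n(\mathbb R)$ on which $c\le\frac54n^2+O(n)$.

*Proof*: Consider a split generator with triangle $\{a,b,w\}$ and a pair $\pm y$. For $\alpha,\beta,\gamma,\delta>0$ put
$$a'=a+\alpha y,\qquad b'=b+\beta y,\qquad w'=\gamma a'+\delta b',\qquad y'=y+w'.$$
The following five exchanges are valid by Lemma 5.2).

| remove | insert | simplices in $\operatorname{span}(a,b,y)$ afterwards |
|---|---|---|
| $-y$ | $-a'$ | $\{a,b,w\}$, $\{a,y,-a'\}$ |
| $w$ | $-b'$ | $\{a,y,-a'\}$, $\{b,y,-b'\}$ |
| $a$ | $w'$ | $\{b,y,-b'\}$, $\{-a',-b',w'\}$ |
| $b$ | $-y'$ | $\{-a',-b',w'\}$, $\{y,w',-y'\}$ |
| $y$ | $y'$ | $\{-a',-b',w'\}$, $\{y',-y'\}$ |

If the triangle contains $-a,-b$ instead, negate the table. So five exchanges perform four elementary column operations with arbitrary positive coefficients: they add multiples of $y$ to $a$ and to $b$, and then multiples of the new $a,b$ to $y$. The procedure can be repeated at once with another $y$.

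Divide the $n$ columns into consecutive groups of two, with one column left over if $n$ is odd. For each group $\{a,b\}$, apply the procedure to every later column $y$. This makes at most $n^2/4$ applications. Moving to the next group costs $O(1)$ by Lemma 10. Finally multiply by an invertible matrix $H$ that is block diagonal with respect to the groups, at cost $O(n)$.

The resulting matrix is a polynomial function of $n^2$ variables, namely the coefficients and the block entries of $H$. At zero coefficients and $H=I$, its partial derivatives are the $n^2$ matrix units. So the Jacobian determinant is a nonzero polynomial. It is therefore nonzero at some point with positive coefficients and invertible $H$. The inverse function theorem gives $\Omega$. □

**Theorem 22**: $D(d,2d-1)\le\frac54d^2+O(d^{3/2})$.

*Proof*: By Lemmas 9 and 10 it suffices to bound $c(M)$ for $M\in GL_d(\mathbb R)$. By the LU decomposition, $M$ is a product of two lower unitriangular matrices and a bounded number of diagonal and permutation matrices. So we show that every lower unitriangular $W$ has $c(W)\le\frac58d^2+O(d^{3/2})$.

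Let $n=\lfloor\sqrt d\rfloor$; we may assume $n\ge2$. The last $d-n^2\le2n$ rows of $W$ can be cleared by $O(d^{3/2})$ elementary matrices. We may thus assume $d=n^2$, and divide the coordinates into $n$ consecutive groups of size $n$.

Let $T_{jj}(G)$ act as $G$ on group $j$. For $i>j$, let $T_{ij}(G)$ act on groups $j,i$ as
$$\begin{pmatrix}G&0\\G&I\end{pmatrix}=\begin{pmatrix}I&0\\I&I\end{pmatrix}\begin{pmatrix}G&0\\0&I\end{pmatrix}.$$
Both fix the other groups, and both cost at most $c(G)+O(n)$.

Let $N$ be block lower triangular with invertible blocks $N_{ij}$ for $i\ge j$, and put $N_{n+1,j}=I$. Then
$$N=\prod_{j=1}^n\ \prod_{i=j}^nT_{ij}\big(N_{ij}N_{i+1,j}^{-1}\big),\tag{1}$$
with indices increasing from left to right. Indeed, by telescoping, the $j$-th inner product has the same $j$-th block column as $N$ and agrees with the identity elsewhere.

Fix $G\in\Omega$ and let $N^0$ be block lower triangular with $N^0_{ij}=G^{n+1-i}$ for $i\ge j$. For $N=N^0$, every argument in (1) equals $G$. So for all block lower triangular $N$ near $N^0$, every argument lies in $\Omega$, and
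$$c(N)\le\tfrac{n(n+1)}2\left(\tfrac54n^2+O(n)\right)=\tfrac58d^2+O(d^{3/2}).$$

The matrix $N^0$ itself is much cheaper. It equals $\operatorname{diag}(G^n,\dots,G)\,J$, where $J$ has identity blocks on and below the diagonal. The first factor costs $n\cdot O(n^2)$. The second computes partial sums and is a product of $n(n-1)$ elementary matrices. Hence $c(N^0)=O(d^{3/2})$.

Finally let $\Delta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. As $\varepsilon\to0$, the block lower triangular matrix $N=N^0\Delta W\Delta^{-1}$ tends to $N^0$. For small $\varepsilon$ we get $c(W)\le c(N)+c(N^0)+O(1)$, as required. □

We can now state the result for arbitrary finitely generated cones.

**Theorem 23**: Let $C$ be a finitely generated cone whose lineality space $L$ has dimension $d\ge2$, and let $C/L$ have $r$ extreme rays. The largest distance between conically independent generators of $C$ of size $r+m$ is $r+D(d,m)$, where
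1) $D(d,d+1)=d+2$;
2) $\frac{d(d-1)}{2d-m}+m-d\le D(d,m)\le\frac{3d^2}{2(2d-m)}+O(d)$ for $d+1\le m<2d$;
3) $D(d,2d-1)=\frac54d^2+O(d^{3/2})$;
4) $D(d,2d)=\infty$.

*Proof*: Every extreme ray of $C/L$ has more than one lift, so the first claim follows from Remark 3. The rest combines Theorems 6, 12, 14, 18 and 22. □

## 5 Algorithms

**Algorithm 24**: Given rational minimum generators $A,B$ of the same cone, the following procedure finds a sequence of at most $\operatorname{dist}(A,B)+1$ exchanges in polynomial time.

```text
1: function FIND-EXCHANGE-SEQUENCE(A, B)
2:     A_L ← {a ∈ A | −a ∈ cone(A)},  B_L ← {b ∈ B | −b ∈ cone(B)}
3:     exchange each a ∈ A \ (A_L ∪ B) for the b ∈ B on the same ray modulo L
4:     if A_L = B_L then return
5:     order B_L = {b_1, ..., b_{d+1}} with A_L ∩ B_L first
6:     E_0 ← a good basis in A_L
7:     for j ∈ {1, ..., d} do E_j ← E_{j−1} − e* + b_j
8:     choose ε > 0 such that all coordinates of p in E_0, ..., E_d are positive
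9:     pass from A_L through E_0 ∪ {−p}, ..., E_d ∪ {−p} to B_L
```

*Proof*: Correctness: The notions of good basis, $p$ and $e^*$ are those in the proof of Theorem 6. By that theorem and Remark 3, the sequence has at most $|A\setminus B|+1$ exchanges. Every sequence needs at least $|A\setminus B|$.

Runtime: Line 2 consists of linear programs, and Line 3 of linear algebra. Lines 6 and 7 compare coefficient vectors of the polynomials $p_e$ lexicographically. These coefficients have polynomial size by Cramer's rule, since all $E_j\subseteq A\cup B$. If $p_e=\sum_lq_l\varepsilon^l$ has lowest nonzero coefficient $q_i>0$, then $p_e>0$ for $0<\varepsilon\le q_i/\sum_l|q_l|$. Line 8 takes the least of these bounds. □

The additive error cannot be removed unless $\mathrm P=\mathrm{NP}$. Black and Steiner [11, Lemma 2.4] show that it is NP-hard to decide whether two vertices of a simple polytope are joined by a path that takes just one step per facet to be left. In the Gale transform of their polytope, this asks whether $\operatorname{dist}(A,B)=|A\setminus B|$.
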